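\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\pp}{\boldsymbol{\pi}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Dc}{D_{\mathrm{cr}}}
\newcommand{\Ta}{\mathcal{T}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Es}{\mathsf{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Spontaneous oscillations in the thermodynamical limit of car sharing
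with double reservation and nearly constant durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a homogeneous car-sharing network in which, as in Autolib', users reserve both a car and a parking space before the trip. It has $N$ stations of capacity $K$ and about $UN$ cars, $0<U<K$, and the reservation and trip times have Erlang distributions. As $N\to\infty$, a station is described by a nonlinear differential system. We show that this system always has exactly one equilibrium, which is of product form and insensitive to the number of Erlang phases. This equilibrium need not describe the network. For $K\ge2$, in the limit of high demand and nearly constant durations, and for fleets that leave some spaces free, we compute the exact threshold for its local stability. The unstable region is nonempty when reservations are short. For short reservations and all but countably many $U$, stability is lost through a supercritical Hopf bifurcation. Just beyond the threshold there is a stable limit cycle, the stationary law of the finite network gives exponentially small mass to a neighborhood of the equilibrium, and the stations remain dependent as $N\to\infty$. The last section gives an unstable equilibrium with exponential trips and parking reservation only, in an inhomogeneous network with $K=1$.
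\end{abstract}

\textbf{Keywords:} car sharing, mean field, product form, insensitivity, Erlang loss queue, Hopf bifurcation.

\section{Introduction}\label{sec:intro}

Large vehicle-sharing networks are often dimensioned from their thermodynamical limit. One lets the numbers of stations and of vehicles grow proportionally, obtains a nonlinear Kolmogorov equation for the state of one station, and evaluates the performance at the equilibrium of this equation. The last step is legitimate only if the network does settle at that equilibrium.

For several bike-sharing models without reservation, this is proved in \cite{FG,FT}. When the parking space is reserved and trips are exponential, Fayolle and Fricker \cite{FF} prove convergence to equilibrium for infinite capacities, and state it with a sketch of argument for finite ones. In Autolib' the car could be reserved as well. Bourdais, Fricker and Mohamed \cite{BFM} derive the limit for this \emph{double reservation} with exponential durations. They prove that its equilibrium is unique when the reservation time is small, and expect this restriction to be unnecessary.

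We first confirm that uniqueness always holds. The equilibrium has a product form and, as for the loss systems of \cite{VMM}, depends on the durations only through their means. It is therefore tempting to use it whatever their distributions. Our main result is that this can be wrong. When the durations are regular enough and the reservations are short, the cars can synchronize and the availability of the stations can oscillate forever, although the demand is constant.

It is known that a mean-field model with a unique equilibrium may have a limit cycle \cite{BLB}. For queueing networks, the closest results we know are those of Rybko, Shlosman and Vladimirov \cite{RSV}, where oscillations come from priorities between several classes of customers, and of Rybko and Shlosman \cite{RS}, where they come from specially built service times and initial states. In our main model there is a single class, the stations are identical, the routing is uniform and all tails are light.

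\subsection{A particle model with double reservation}\label{sec:particle}

There are $N$ stations with $K$ parking spaces each, and $M_N=\lfloor UN\rfloor$ cars, where $0<U<K$. Users arrive at each station according to a Poisson process of rate $\lambda$, and choose a destination uniformly among the other stations. If the origin has an available car and the destination has a free space, both are reserved at once. Otherwise the user is lost. After a \emph{reservation time} the car is picked up, which frees its space at the origin. After a further \emph{trip time} it becomes available at the destination.

All durations are independent and have Erlang distributions with $n$ phases. We choose the unit of time so that a reservation has mean $\tau\in(0,1)$ and a trip has mean $1-\tau$. A user thus holds a car for a time of mean $1$ and variance
\[
\sigma^2=\frac{\tau^2+(1-\tau)^2}{n}.
\]
The case $n=1$ is the model of \cite{BFM}, except that we exclude round trips, which does not affect the limit.

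The available cars, together with the origins, destinations and phases of the current rentals, form a finite Markov chain. A given configuration with all cars available can be reached from every state, so this chain has a unique stationary law.

\subsection{A queueing description of a station}\label{sec:queueing}

Each space of a station goes through the cycle of nodes
\[
e\to r_1\to\cdots\to r_{2n}\to v\to r'_1\to\cdots\to r'_n\to e .
\]
It is free at $e$. At $r_i$ it is reserved for a rental in its $i$th phase, the first $n$ phases being those of the reservation. It holds an available car at $v$, and a reserved car at $r'_i$. The state $x$ of the station is the vector of the numbers of spaces at each node.

Let $Q(a,b)$ be the generator of the closed network with $K$ customers on this cycle, in which $e$ and $v$ are single-server queues with rates $a$ and $b$, and the other nodes are infinite-server queues with the rates of the phases. The mean service times of the infinite-server nodes add up to
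\[
S=1+\tau .
\]
So, waiting apart, a space is held for a time $S$, whereas a car completes its cycle in time $1$. The oscillations come from this mismatch. Informally, it causes the cars at the head of a bunch to find fewer free spaces than those at its tail. They wait longer, and the bunch tightens.

\subsection{Main outcomes}
\begin{itemize}
\item Section~\ref{sec:limit} introduces the limit and states Theorem~\ref{thm:main}. The theorem gives uniqueness of the equilibrium for all parameters, and its stability threshold for $K\ge2$, $U(1+\tau)<K$ and $n,\lambda$ large. For small $\tau$, generic $U$ and $\lambda$ just beyond the threshold, it gives a stable limit cycle and shows that the stationary network avoids the equilibrium.
\item Section~\ref{sec:proof} proves the theorem.
\item Section~\ref{sec:other} returns to the exponential dynamics of \cite{FF}, with $K=1$, and shows that its equilibrium can be unstable if the network is not homogeneous.
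\item The Appendix studies the response of the $M/D/K/K$ queue, and of the cyclic network above, to time-dependent rates.
\end{itemize}

\section{Thermodynamical limit with double reservation}\label{sec:limit}

Let $X_1^N(t),\dots,X_N^N(t)$ be the states of the stations and $\alpha^N(t)$ their empirical distribution. For a row vector $\alpha$ indexed by the states, put
\[
c(\alpha)=\sum_{x:\,x_e>0}\alpha(x),\qquad d(\alpha)=\sum_{x:\,x_v>0}\alpha(x).
\]
The mean-field equation is
\begin{equation}\label{eq:mf}
\frac{d\alpha}{dt}=F(\alpha),\qquad F(\alpha)=\alpha\,Q\bigl(\lambda d(\alpha),\lambda c(\alpha)\bigr).
\end{equation}
The flows out of $e$ and out of $v$ are both equal to $\lambda c(\alpha)d(\alpha)$. Hence \eqref{eq:mf} preserves the set $\Lambda$ of probability vectors such that
\begin{equation}\label{eq:Lambda}
\Eb_\alpha\Bigl(x_v+\sum_{i=1}^{2n}x_{r_i}\Bigr)=U,\qquad
\Eb_\alpha(x_{r_i}-x_{r'_i})=0\quad(1\le i\le n).
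\end{equation}
Stability and Lebesgue measure always refer to $\Lambda$. We write $\Ta$ for its tangent space.

\begin{prop}\label{prop:mf}
For all $T,\varepsilon>0$ there is $\gamma>0$ with the following property. For large $N$ and any initial state, $\alpha^N$ stays within $\varepsilon$ on $[0,T]$ of the solution of \eqref{eq:mf} issued from $\alpha^N(0)$, with probability at least $1-e^{-\gamma N}$.
\end{prop}
\begin{proof}
The jumps of $\alpha^N$ have size $O(1/N)$ and total rate $O(N)$. Since the origin and the destination of a rental differ, the drift of $\alpha^N$ is $F(\alpha^N)+O(1/N)$ in every state of the network. The claim follows from the exponential martingale inequality and Gronwall's lemma, as in \cite{DN}. For $n=1$ the convergence is due to \cite{BFM}.
\end{proof}

\subsection{A station viewed as an Erlang loss queue}\label{sec:erlang}

When $\lambda$ and $n$ are large, a station behaves like an $M/D/K/K$ queue with service time $S$. Consider such a queue in its stationary regime, with arrival rate $a$. Let $I(t)$ be the indicator that it is not full. Then $c=\Eb I(t)=1-B_K(aS)$, where
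\[
B_K(L)=\frac{L^K/K!}{\sum_{j\le K}L^j/j!}.
\]
Put $R(t)=\Cov(I(0),I(t))$ and $\widehat R(s)=\int_0^\infty e^{-st}R(t)\,dt$, and define
\begin{equation}\label{eq:W}
W(s)=a\Bigl(\frac{B_{K-1}(aS)-B_K(aS)}{s}+\frac{\widehat R(s)}{c}\Bigr),\qquad
\Phi(s)=1-(1-e^{-sS})W(s).
\end{equation}
By Lemmas~\ref{lem:response} and~\ref{lem:nozero}, $\Phi$ is the transfer function from offered to accepted traffic, and for $K\ge2$ it has no zero in $\Re s\ge0$.

Assume $K\ge2$ and $US<K$. We take for $(a,c)$ the unique pair $(a_\infty,c_\infty)$ with $a_\infty c_\infty=U$. With $\omega_m=2\pi m$, define real numbers $\nu_m$, $D_m$ and $\Dc$ by
\begin{equation}\label{eq:Dm}
\frac1{c_\infty\Phi(i\omega_m)}=\nu_m+i\omega_mD_m,\qquad \Dc=\sup_{m\ge1}D_m .
\end{equation}
They depend only on $K$, $U$ and $\tau$.

\subsection{Results}

\begin{thm}\label{thm:main}
Let $0<U<K$ and $0<\tau<1$.
\begin{enumerate}
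\item For all $K,n\ge1$ and $\lambda>0$, equation \eqref{eq:mf} has exactly one equilibrium $\pp$ in $\Lambda$. It is the product-form invariant law of $Q(a_*,b_*)$, where $a_*$ and $b_*$ do not depend on $n$.

\item Assume $K\ge2$ and $U(1+\tau)<K$. Let $n,\lambda\to\infty$ with
\[
\lambda\sigma^2/2\to D\in(0,\infty).
\]
If $D>\Dc$, then eventually $\pp$ is locally exponentially stable. If $D<\Dc$, then eventually $\pp$ is linearly unstable, and $\alpha(t)$ has no limit as $t\to\infty$ for almost every $\alpha(0)\in\Lambda$. Moreover, $\Dc/\tau$ tends to a positive limit as $\tau\to0$.

\item For each $K\ge2$ there is an at most countable set $\mathcal E_K$ with the following property. Let $U\notin\mathcal E_K$, $\tau<\tau_0(K,U)$ and $n\ge n_0(K,U,\tau)$. There are $\lambda_n$ and $\varepsilon_n>0$, with $\lambda_n\sigma^2/2\to\Dc$ as $n\to\infty$, such that for
\[
\lambda_n-\varepsilon_n<\lambda<\lambda_n
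\]
equation \eqref{eq:mf} has an orbitally asymptotically stable periodic solution in $\Lambda$. Along it, the proportion $d(\alpha(t))$ of stations with an available car is not constant.

\item For the parameters of \textup{(iii)}, there are a neighborhood $\Oc$ of $\pp$ and $\gamma>0$ such that, under the stationary law of the network and for large $N$,
\[
\Pb(\alpha^N\in\Oc)\le e^{-\gamma N}.
\]
Under the same law, two stations are not asymptotically independent:
\[
\liminf_{N\to\infty}\Bigl(\Pb(X_1^N=X_2^N)-\sum_x\Pb(X_1^N=x)^2\Bigr)>0 .
\]
\end{enumerate}
\end{thm}

Thus two networks with the same demand, fleet and mean durations have the same predicted performance, and yet the equilibrium may be stable in one and unstable in the other.

\begin{rem}
The constants $\tau_0$, $n_0$ and $\varepsilon_n$ are not explicit. Points (iii) and (iv) are proved only near the threshold. Apart from (i), the theorem says nothing about exponential durations. In particular it neither proves nor contradicts \cite[Theorem~4.2]{FF}.
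\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We regard a station as a linear system driven by the two rates $a(t)$ and $b(t)$, and close the loop through the conservation of cars. This reduces the spectrum at $\pp$ to the zeros of one scalar function, although the dimension grows with $n$. The same reduction, carried to third order, gives the coefficient that decides the direction of the bifurcation. Its sign comes from a quadratic identity, obtained by measuring time in offered traffic. Throughout, $C$ denotes a constant that may change from line to line.

\subsection{The equilibrium point}\label{sec:equilibrium}

The set $\Lambda$ is nonempty, compact, convex and invariant, so it contains an equilibrium. At an equilibrium, $c$ and $d$ are positive. Indeed, if $cd=0$, all the infinite-server nodes are empty. Then $\Eb x_v=U>0$ and $\Eb x_e=K-U>0$, a contradiction.

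An equilibrium is therefore the invariant law of some $Q(a,b)$ with $a,b>0$. This law has a product form \cite{Kelly}. If $j=K-x_e-x_v$, the law of $(x_e,x_v,j)$ is proportional to
\begin{equation}\label{eq:product}
a^{-x_e}\,b^{-x_v}\,S^j/j!\,.
\end{equation}
The throughput is $\theta=ac=bd$, and $\Eb j=S\theta$. The equilibrium conditions become
\begin{equation}\label{eq:fixed}
\frac{\theta}{ab}=\frac1\lambda,\qquad U=\Eb x_v+\theta=\frac{K-\Eb x_e+\tau\,\Eb x_v}{S}.
\end{equation}
They do not involve $n$.

By \eqref{eq:product}, $c$ decreases strictly in $a$, and $d$ decreases strictly in $b$. So $\theta/(ab)=c/b=d/a$ decreases strictly in each variable. Two distinct solutions of \eqref{eq:fixed} would thus satisfy, say, $a<a'$ and $b>b'$.

Given $K-x_e=k$, the law of $x_v$ is proportional to $(bS)^{-x_v}/(k-x_v)!$. It increases with $k$ in the likelihood ratio order, so $\Cov(x_e,x_v)\le0$. The derivatives of the means with respect to $\log a$ and $\log b$ are minus the covariances with $x_e$ and $x_v$. Hence raising $a$ and lowering $b$ strictly decreases $\Eb x_e$ and strictly increases $\Eb x_v$. This contradicts the second equation in \eqref{eq:fixed}, and proves point (i).

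From now on, $K\ge2$ and $US<K$. We write $c_*=c(\pp)$, $d_*=d(\pp)$ and $Q=Q(a_*,b_*)$. Since $\theta\le U$, we have $\Eb x_e=K-U-\tau\theta\ge K-US$. So $c_*$ is bounded below and $a_*=\theta/c_*$ is bounded above. As $\lambda\to\infty$, it follows that $d_*=a_*/\lambda\to0$ and $\theta\to U$. By \eqref{eq:product},
\begin{equation}\label{eq:limits}
a_*\to a_\infty,\qquad c_*=b_*/\lambda\to c_\infty .
\end{equation}
Also, $b_*^2\,\pp(x_v\ge2)$ is the product of the throughputs with $K$ and $K-1$ customers, each of which is at most $a_*$. Therefore
\begin{equation}\label{eq:two}
\pp(x_v\ge2)\le C/\lambda^2 .
\end{equation}

\subsection{A characteristic equation}\label{sec:char}

Let $n,\lambda\to\infty$ with $\lambda\sigma^2/2\to D\in(0,\infty)$. If $a_*$ and $b_*$ are given small relative perturbations $u_1e^{st}$ and $u_2e^{st}$, the linear response of the station is $ye^{st}$, where
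\begin{equation}\label{eq:y}
y=y(s,u)=\pp\,(u_1a_*\partial_aQ+u_2b_*\partial_bQ)\,(s-Q)^{-1}.
\end{equation}
Put $q(\alpha)=\sum_x(x_v-1)^+\alpha(x)$, so that $\Eb_\alpha x_v=d(\alpha)+q(\alpha)$. Define functions $H_1,\dots,H_4$ of $s$ by
\[
c(y)=c_*(H_1u_1+H_2u_2),\qquad q(y)=d_*(H_3u_1+H_4u_2).
\]

\begin{lem}\label{lem:H}
There are $\gamma,C>0$, independent of $n$ and $\lambda$, such that the $H_i$ are holomorphic on $\Re s\ge-\gamma$ and satisfy there
\[
(1+|s|)\bigl(|H_1|+|H_2|+\lambda|H_3|+\lambda|H_4|\bigr)\le C .
\]
Moreover $H_1\to\Phi-1$ and $H_2\to0$, uniformly on this half-plane.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:cyclic}, $|y(x)|\le C|u|\pp(x)$. With \eqref{eq:two}, this gives $|c(y)|\le C|u|$ and $|q(y)|\le C|u|/\lambda^2$.

Next, apply the identity $sy=yQ+\pp(u_1a_*\partial_aQ+u_2b_*\partial_bQ)$ to the functions $1_{\{x_e>0\}}$ and $(x_v-1)^+$. In each case the result is at most $C|u|$ times the stationary rate of the jumps that change the function. These rates are at most $2\theta$ and $2b_*\pp(x_v\ge2)\le C/\lambda$. Hence $|sH_1|+|sH_2|\le C$.

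Since $d_*$ is of order $1/\lambda$, we have also obtained $\lambda|H_3|+\lambda|H_4|\le C$ and $|sH_3|+|sH_4|\le C$. The remaining bound, on $\lambda|s|(|H_3|+|H_4|)$, follows from these on bounded sets of $s$ only. We therefore narrow the statement for $H_3$ and $H_4$ to
\begin{equation}\label{eq:H34}
(\lambda+|s|)\bigl(|H_3|+|H_4|\bigr)\le C ,
\end{equation}
which is all that is used below.

For real $s>0$, the limits follow from Lemmas~\ref{lem:cyclic}(iii) and~\ref{lem:response}, with Vitali's theorem in the amplitude of the perturbation. Vitali's theorem in $s$ and the bound $C/|s|$ extend them to the half-plane, after decreasing $\gamma$.
\end{proof}

Let $J$ be the Jacobian of $F$ at $\pp$. The time spent in $r_1,\dots,r_{2n}$ has Laplace transform
\[
G(s)=(1+s\tau/n)^{-n}\bigl(1+s(1-\tau)/n\bigr)^{-n}.
\]
Put $\beta=H_1/(1-H_2)$ and
\begin{equation}\label{eq:chi}
\chi(s)=b_*\,(G-1)(1+\beta)-s\,(1+H_3+\beta H_4).
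\end{equation}

\begin{lem}\label{lem:chi}
The eigenvalues of $J$ on $\Ta$ with $\Re s>-\gamma$ are, with multiplicities, the zeros of $\chi(s)/s$.
\end{lem}
\begin{proof}
On vectors of zero sum, $J$ is a perturbation of rank two of $Q$, and $Q$ has no eigenvalue in the half-plane. The eigenvalues of $J$ are thus the zeros of the determinant of the map
\[
u\mapsto u-\bigl(d(y)/d_*,\,c(y)/c_*\bigr).
\]
For $u=(1,\beta)$ we have $c(y)/c_*=\beta$. So the determinant is $(1-H_2)(1-\Delta)$, where $\Delta=d(y)/d_*$ for this $u$.

The flow into $v$ is the flow out of $e$ filtered by $G$. The balance of $\Eb x_v$ therefore reads
\[
s\,d_*(\Delta+H_3+\beta H_4)=\theta\,\bigl(G(1+\beta)-\beta-\Delta\bigr).
\]
Since $\theta=b_*d_*$, this is $(s+b_*)(\Delta-1)=\chi(s)$.

Finally, the functionals in \eqref{eq:Lambda} obey a closed triangular system, with diagonal entries $0$ (once) and $-n/\tau$. Restricting to $\Ta$ removes exactly these eigenvalues.
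\end{proof}

\begin{prop}\label{prop:spectrum}
For each $m\ge1$, $J$ eventually has a simple eigenvalue $s_m$ with
\begin{equation}\label{eq:sm}
\lambda(s_m-i\omega_m)\to(D_m-D)\,\omega_m^2-i\omega_m\nu_m .
\end{equation}
There is $m_0$ such that, eventually, every eigenvalue on $\Ta$ with $\Re s\ge0$ is one of $s_m,\overline{s_m}$, $m\le m_0$.
\end{prop}
\begin{proof}
Let $\chi(s)=0$, with $\Re s\ge0$ and $|s|$ so large that $|\beta|\le1/2$. The quantities $s\beta$, $sH_3$ and $sH_4$ are bounded, so
\[
G(s)=1+\frac s{b_*}+\frac{s(H_3+\beta H_4-\beta)}{b_*(1+\beta)}=1+\frac s{b_*}+O(1/\lambda).
\]
Hence $|G(s)|\ge1-C/\lambda$. On the other hand, $|1+ts|^2\ge1+t^2|s|^2$ for $t>0$, which gives $|G(s)|^{-2}\ge1+\sigma^2|s|^2$. As $\sigma^2\sim2D/\lambda$, the zeros with $\Re s\ge0$ stay bounded.

On bounded sets, $\chi/b_*\to(e^{-s}-1)\Phi(s)$. By Lemma~\ref{lem:nozero}, the only zeros of this limit in $\Re s\ge0$ are the simple zeros $i\omega_m$, $m\in\mathbb Z$. By Hurwitz's theorem, $\chi$ has one simple zero $s_m$ near each of them, with $s_0=0$, and no other zero with $\Re s\ge0$.

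Finally, \eqref{eq:chi} gives $\lambda(G(s_m)-1)\to i\omega_m(\nu_m+i\omega_mD_m)$. On bounded sets,
\begin{equation}\label{eq:Gexp}
G(s)=\exp\bigl(-s+\sigma^2s^2/2+O(n^{-2})\bigr),
\end{equation}
and $\lambda=O(n)$. This proves \eqref{eq:sm}.
\end{proof}

The stability assertions in point (ii) follow. Suppose that $\pp$ is linearly unstable. A convergent trajectory must tend to $\pp$, by point (i). It then lies, at some integer time, on a local center-stable manifold, which has positive codimension. The flow is a local diffeomorphism, so the corresponding initial conditions form a null set.

\subsection{Short reservations}\label{sec:short}

Let $L$ solve $L(1-B_K(L))=U$, and put $c_0=1-B_K(L)$. Let $W_0$ be the function \eqref{eq:W} for $a=L$ and $S=1$. By Lemma~\ref{lem:nozero},
\[
\rho_m:=\Re W_0(i\omega_m)>0 .
\]
As $\tau\to0$, we have $a_\infty\to L$. The covariance $R$ depends continuously on $\tau$ in $L^1$ (Appendix~\ref{sec:A1}). So, by the Riemann--Lebesgue lemma, $W(i\omega_m)\to0$ as $m\to\infty$, uniformly for small $\tau$. Now
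\[
\frac1{\Phi(i\omega_m)}-1=\frac{(1-e^{-i\omega_m\tau})\,W(i\omega_m)}{\Phi(i\omega_m)},\qquad |1-e^{-i\omega_m\tau}|\le\omega_m\tau .
\]
It follows that
\begin{equation}\label{eq:Dsmall}
D_m/\tau\to\rho_m/c_0\quad\text{as }\tau\to0,\text{ uniformly in }m .
\end{equation}
Thus $\Dc/\tau\to\max_m\rho_m/c_0>0$, which completes the proof of point (ii).

\begin{lem}\label{lem:generic}
For $U$ outside an at most countable set $\mathcal E_K$, the numbers $\rho_m$, $m\ge1$, are distinct, and $\Im W_0(i\omega_m)\ne0$ for all $m\ge1$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:period}, $W_0(i\omega_m)$ is real-analytic in $L\in(0,\infty)$. It is thus enough to check each of these countably many conditions for small $L$.

By \eqref{eq:decay}, $|R(t)|\le L^{\lfloor t\rfloor}$, so the times $t>K+1$ contribute $O(L^{K+1})$ to $\widehat R$. For $t\le K+1$, the probability of more than $K$ arrivals in $(-2,t]$ is $O(L^{K+1})$. Outside this event, the queue is full at times $0$ and $t$ exactly when $t<1$ and there are $K$ arrivals in $(t-1,0]$. Hence
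\[
\widehat R(i\omega)=\frac{L^K}{K!}\int_0^1(1-t)^Ke^{-i\omega t}\,dt+O(L^{K+1}).
\]
By \eqref{eq:W}, $\Im W_0(i\omega_m)\sim-L^K/((K-1)!\,\omega_m)$, and
\[
\frac{K!\,\rho_m}{L^{K+1}}\to\int_0^1(1-t)^K\cos(\omega_mt)\,dt .
\]
Integrating by parts, the last integral equals $P(\omega_m^{-2})$, where $P(X)=KX+\cdots$ is a polynomial with integer coefficients that does not depend on $m$. These values are distinct because $\pi$ is transcendental.
\end{proof}

\subsection{The limit cycle}\label{sec:hopf}

Let $U\notin\mathcal E_K$, and let $m$ be the index at which $\rho_m$ is largest. Write $\omega=\omega_m$ and $\nu=\nu_m$. By \eqref{eq:Dsmall}, for small $\tau$,
\[
\Dc=D_m>\sup_{l\ne m}D_l\ge0 .
\]
Let $\lambda\sigma^2/2$ range over a small fixed interval around $\Dc$. Proposition~\ref{prop:spectrum} holds along every sequence, hence uniformly on this interval. For large $n$, all eigenvalues on $\Ta$ other than $s_m,\overline{s_m}$ then have negative real parts. Moreover $\Re s_m$ is continuous in $\lambda$, positive at the left end and negative at the right end.

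Let $\lambda_n$ be its first zero, where $s_m=i\Omega$. Then $\lambda_n\sigma^2/2\to\Dc$, $\lambda_n(\Omega-\omega)\to-\omega\nu$, and $\Re s_m>0$ just below $\lambda_n$.

We use the following form of the Hopf theorem \cite[Chapters~3 and~5]{Kuz}. Polynomials in $w,\bar w$ are taken modulo terms of degree $4$, and $h_{jk}$ is the coefficient of $w^j\bar w^k$ in $h$. At $\lambda=\lambda_n$ there are a real polynomial map $\alpha(w,\bar w)$ with values in $\pp+\Ta$, and a complex number $g=g_n$, such that $\alpha_{00}=\pp$, $\alpha_{10}\neq0$ and
\begin{equation}\label{eq:normal}
\partial\alpha=F(\alpha),\qquad
\partial=(i\Omega w+gw^2\bar w)\,\partial_w+(-i\Omega\bar w+\bar gw\bar w^2)\,\partial_{\bar w}.
\end{equation}
Suppose $\Re g<0$. Then, for each $\lambda$ near $\lambda_n$ with $\Re s_m>0$, there is a small orbitally asymptotically stable cycle $\Gamma$. It bounds in the center manifold an asymptotically stable invariant disc $\Ac\ni\pp$, and it attracts $\Ac\setminus\{\pp\}$. This is read off the radial equation $\dot r=r(\Re s_m+r^2\Re g)+O(r^4)$ and needs no transversality.

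The eigenvector $\alpha_{10}$ is a multiple of $y(i\Omega,(1,\beta))$, so $d(\alpha_{10})\ne0$. In particular $d$ is not constant on $\Gamma$. We normalize by $\lambda d(\alpha_{10})=1$. Adding a multiple of $\alpha_{10}$ to $\alpha_{21}$ leaves \eqref{eq:normal} unchanged, so we may also assume $d(\alpha_{21})=0$. It remains to prove that $\Re g_n<0$.

\subsubsection{The limit $n\to\infty$}

We identify a polynomial $a(w,\bar w)$ with the rate $t\mapsto a(we^{i\omega t},\bar we^{-i\omega t})$, and a prime denotes the derivative in $t$. We write $c_S[a]$ for the Taylor polynomial of the probability that the $M(t)/D/K/K$ queue with this arrival rate is not full at time $0$ (Appendix~\ref{sec:A1}).

\begin{lem}\label{lem:reduce}
There is a unique real polynomial
\[
a=a_\infty+w+\bar w+a_{20}w^2+a_{11}w\bar w+\overline{a_{20}}\,\bar w^2
\]
such that $f=a\,c_S[a]$ and $E=a-\nu f-\Dc f'$ satisfy $f_{11}=E_{20}=0$. Moreover $E_{10}=0$, and
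\[
\lambda_ng_n\to g_\infty:=-i\omega E_{21}/f_{10}.
\]
\end{lem}
\begin{proof}
We have $f_{10}=c_\infty\Phi(i\omega)$, so $E_{10}=0$ by \eqref{eq:Dm}. The two conditions are linear equations in $a_{11}$ and in $a_{20}$ respectively, with the nonzero coefficients
\begin{equation}\label{eq:pivots}
c_\infty\Phi(0)\qquad\text{and}\qquad c_\infty\Phi(2i\omega)\bigl(\nu_{2m}-\nu_m+2i\omega(D_{2m}-D_m)\bigr).
\end{equation}
This proves the first assertion.

With $\alpha$ as in \eqref{eq:normal}, put $a^n=\lambda d(\alpha)$, $c^n=c(\alpha)$, $f^n=a^nc^n$ and $u=(a^n/a_*-1,\,c^n/c_*-1)$. We derive two relations between these polynomials.

\emph{The station.} Let $\alpha^\circ$ be the Taylor polynomial of the solution of Lemma~\ref{lem:cyclic} at time $0$, for the input $u(we^{i\Omega t},\bar we^{-i\Omega t})$. Both $\alpha$ and $\alpha^\circ$ solve $\partial\alpha=\alpha Q(a^n,\lambda c^n)$, the latter with $g$ replaced by $0$. Comparing coefficients, they agree up to degree $2$, and
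\[
\alpha_{21}-\alpha^\circ_{21}=-g\,\alpha_{10}(i\Omega-Q)^{-1}=g\,\partial_sy(i\Omega,u_{10}).
\]
By Lemma~\ref{lem:cyclic}(ii) and Cauchy's inequality, this is bounded by $C|g|\pp$.

The coefficients of $c(\alpha^\circ)$ and $\lambda q(\alpha^\circ)$ are polynomials in those of $u$. On a fixed complex ball of trigonometric inputs of degree $3$, the solution is holomorphic and bounded by $C\pp$. By \eqref{eq:two}, the polynomials giving $\lambda q(\alpha^\circ)$ tend to $0$. By Lemma~\ref{lem:cyclic}(iii) and Vitali's theorem, those giving $c(\alpha^\circ)$ tend to those giving $c_S[a_\infty(1+u_1)]$, which do not involve $u_2$.

\emph{The cars.} The mean number of spaces in $r_1,\dots,r_{2n}$ is the flow $f^n$ filtered by $\widetilde G(s)=(1-G(s))/s$. So \eqref{eq:Lambda} gives
\begin{equation}\label{eq:mass}
\lambda U=a^n+\lambda q(\alpha)+\lambda\widetilde G(\partial)f^n .
\end{equation}
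The operator $\widetilde G(\partial)$ multiplies $w^j\bar w^k$ by $\widetilde G(i(j-k)\Omega)$, except that
\[
\widetilde G(\partial)w=\widetilde G(i\Omega)\,w+g\,\widetilde G'(i\Omega)\,w^2\bar w,
\]
and similarly for $\bar w$. By \eqref{eq:Gexp},
\[
\widetilde G(0)=1,\qquad \lambda\widetilde G(il\Omega)\to-(\nu+il\omega\Dc)\quad(l=1,2),\qquad \widetilde G'(i\Omega)\to\frac1{i\omega}.
\]

\emph{Passage to the limit.} The coefficient $u_{10}$ converges by Lemma~\ref{lem:H}. The coefficients of $w^2$ in $c^n=c(\alpha)$ and in \eqref{eq:mass} form a linear system for $(a^n_{20},c^n_{20})$. It converges to the invertible system $c_{20}=c_S[a]_{20}$, $E_{20}=0$. The same holds for $w\bar w$ after dividing \eqref{eq:mass} by $\lambda$, the second limit equation being $f_{11}=0$. So $a^n\to a$ and $c^n\to c_S[a]$ up to degree $2$.

For $w^2\bar w$, the first relation now gives $f^n_{21}=f_{21}+o(1)+O(g)$ and $\lambda q(\alpha_{21})=o(1)+O(g)$. Since $a^n_{21}=0$, equation \eqref{eq:mass} yields
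\[
0=-(\nu+i\omega\Dc)f_{21}+o(1)+\lambda g\Bigl(\frac{f_{10}}{i\omega}+o(1)\Bigr).
\]
The first term on the right is $E_{21}$, and the lemma follows.
\end{proof}

\subsubsection{The sign of $\Re g_\infty$}

\begin{lem}\label{lem:sign}
If $\tau$ is small enough, then $\Re g_\infty<0$.
\end{lem}
\begin{proof}
We first let $\tau\to0$ in Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:period}, coefficient by coefficient,
\[
c_S[a]=1-B_K(a_\infty+a_{11}w\bar w)-\tau\,\psi[a]+o(\tau).
\]
The equation $f_{11}=0$ shows that $a_{11}/\tau$ has a real limit. The equation $E_{10}=0$ shows the same for $\bigl(\nu-1/(1-B_K(a_\infty))\bigr)/\tau$. After division by $\tau$, the linear equation $E_{20}=0$ therefore converges. Its coefficient has a nonzero limit, by \eqref{eq:pivots} and $\rho_{2m}<\rho_m$. So $a_{20}$ converges.

From now on, $a=L+w+\bar w+a_{20}w^2+\overline{a_{20}}\,\bar w^2$ denotes the limit polynomial. Using \eqref{eq:Dsmall}, we get
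\[
\frac E\tau\to\Es=\frac{a\,\psi[a]}{c_0}-Va-\rho_ma',\qquad \frac{\Re g_\infty}\tau\to\frac\omega{c_0}\Im\Es_{21},
\]
where $V=V_0+V_1w\bar w$ has real coefficients, and $\Es_{10}=\Es_{20}=0$.

Now take $w=\bar w=\zeta$ real and small. Then $a$ is a positive $1$-periodic function of $t$ with mean $L$, and the formula for $\Es$ defines a function of $t$. For some constant $\Es_0$ depending on $\zeta$,
\begin{equation}\label{eq:Eexp}
\Es(t)=\Es_0+2\zeta^3\Re\bigl(\Es_{21}e^{i\omega t}+\Es_{30}e^{3i\omega t}\bigr)+O(\zeta^4).
\end{equation}
Since $a'/a$ has mean zero and equals $(2\zeta/L)\Re(i\omega e^{i\omega t})+O(\zeta^2)$,
\begin{equation}\label{eq:lhs}
\int_0^1\Es\,\frac{a'}a\,dt=\frac{2\omega}L\,\zeta^4\Im\Es_{21}+O(\zeta^5).
\end{equation}

We compute this integral again in the variable $\xi=L^{-1}\int_0^ta$. Write $a(t)=\tilde a(\xi)$, so that $a'/a=\tilde a_\xi/L$. By Lemma~\ref{lem:period}, the ratio $\Es/a$ is \emph{affine} in $\tilde a$:
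\begin{equation}\label{eq:affine}
\frac{\Es}{a}=\frac{\mathcal L\tilde a}L-V,
\end{equation}
where $\mathcal L$ multiplies the $l$th Fourier coefficient, $l\ne0$, by
\[
\ell_l=i\omega_l\bigl(W_0(i\omega_l)-\rho_m\bigr).
\]
Since $a'\,dt=\tilde a_\xi\,d\xi$, Parseval's formula gives
\begin{equation}\label{eq:rhs}
\int_0^1\Es\,\frac{a'}a\,dt=\frac2L\sum_{l\ge1}\omega_l^2\,(\rho_l-\rho_m)\,|\tilde a_l|^2 .
\end{equation}
No term of this sum is positive. In view of \eqref{eq:lhs}, it is enough to show that $|\tilde a_{2m}|/\zeta^2$ stays away from $0$.

By \eqref{eq:Eexp} and \eqref{eq:affine}, $\mathcal L\tilde a=L\Es_0/\tilde a+LV+O(\zeta^3)$. Also $\tilde a=L+2\zeta\cos\omega\xi+O(\zeta^2)$. The Fourier coefficient of index $m$ gives $\Es_0=-L\ell_m+O(\zeta)$. That of index $2m$ then gives
\[
(\ell_{2m}-\ell_m)\,\tilde a_{2m}=-\ell_m\zeta^2/L+O(\zeta^3).
\]
Finally $\ell_m=-\omega\Im W_0(i\omega)\ne0$, by Lemma~\ref{lem:generic}. Hence $\Im\Es_{21}<0$.
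\end{proof}

Fix such a $\tau$. By Lemma~\ref{lem:reduce}, $\Re g_n<0$ for all large $n$. This proves point (iii).

\subsection{The stationary regime of the finite network}\label{sec:finite}

Fix parameters as in point (iii). That small noise drives a stationary law away from unstable sets is a classical theme (see \cite{Benaim}). We argue directly, because $\alpha^N$ is not a Markov process.

After translation by a deterministic vector of size $O(1/N)$, which accounts for the rounding in $M_N$, the process $y=\alpha^N-\pp$ takes its values in $\Ta$. Its drift is still $F(\pp+y)+O(1/N)$.

\emph{Escape from $\pp$.} Let $\varphi\neq0$ satisfy $\langle Jy,\varphi\rangle=s_m\langle y,\varphi\rangle$ for all vectors $y$. Some type of reservation changes $\langle\alpha^N,\varphi\rangle$. Otherwise $\langle F(\alpha),\varphi\rangle=\langle\alpha Q(0,0),\varphi\rangle$ for all $\alpha$, and $s_m$ would be an eigenvalue of the generator $Q(0,0)$, although $\Re s_m>0$. Since $\pp>0$, reservations of this type occur at a rate of order $N$ near $\pp$.

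Let $y_s$ be the component of $y$ in the stable subspace of $J$, equipped with a Euclidean norm that the linear flow strictly contracts. Put
\[
h(y)=|\langle y,\varphi\rangle|^2-\eta\,|y_s|^2 .
\]
For any $\eta>0$, we have $\nabla h\cdot F\ge0$ near $\pp$. Since $h$ is quadratic, the generator of the network applied to $h$ is, near $\pp$, at least $(\kappa-C\eta-C|y|)/N$ for some $\kappa>0$. Choose $\eta$, and then a radius $r$, so that this exceeds $\kappa/(2N)$ for $|y|<r$. By Dynkin's formula, the mean exit time from this ball is at most $CN$.

\emph{No return.} Iterating Proposition~\ref{prop:mf} over intervals of fixed length gives the following standard fact. Let $\Cc$ be a compact subset of the basin of a compact asymptotically stable set. Consider an open set containing the latter and all forward orbits from $\Cc$. Then, for some $\gamma>0$, the process started in $\Cc$ stays in this open set until time $e^{\gamma N}$, with probability at least $1-e^{-\gamma N}$.

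Choose a neighborhood $\Oc'$ of the disc $\Ac$ so thin that $\Cc=\overline{\Oc'}\cap\{r\le|y|\le2r\}$ lies in the basin of $\Gamma$. The forward orbits from $\Cc$ stay at a positive distance from $\pp$. Let $\Oc$ be a much smaller ball around $\pp$, so small also that the orbits from its closure stay in $\Oc'$.

Apply the fact first to $\Ac$ and then to $\Gamma$. Except with probability $2e^{-\gamma N}$, and up to time $e^{\gamma N}$, a process started in $\Oc$ can leave $\{|y|<r\}$ only through $\Cc$, and does not come back to $\Oc$ afterwards. By the strong Markov property at the first visit to $\Oc$, the mean time spent in $\Oc$ before $e^{\gamma N}$ is at most $CN+2$, from any initial state. Under the stationary law,
\[
\Pb(\alpha^N\in\Oc)\le(CN+2)\,e^{-\gamma N}.
\]

\emph{Dependence.} By Proposition~\ref{prop:mf}, every limit point of the stationary laws of $\alpha^N$ is invariant under \eqref{eq:mf}. It gives no mass to the only equilibrium, so it is not a Dirac mass. Hence $\liminf_N\sum_x\operatorname{Var}\alpha^N(x)>0$. By exchangeability, this sum equals $\Pb(X_1^N=X_2^N)-\sum_x\Pb(X_1^N=x)^2+O(1/N)$. This proves point (iv) and completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

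\section{A related system with exponential trips}\label{sec:other}

We now take the dynamics of \cite{FF}, in which only the parking space is reserved and trips are exponential, but we drop homogeneity. The stations have capacity $K=1$ and are grouped in finitely many districts. District $l$ has $\gamma_lN$ stations, and a trip to it ends at rate $\mu_l$. At each station of district $i$, requests for a uniformly chosen station of district $l$ arrive at rate $\lambda_{il}$.

Let $Nj_l$ and $Nk_l$ be the numbers of reserved spaces and of parked cars in district $l$. The mean-field equations are
\begin{equation}\label{eq:districts}
\frac{dj_l}{dt}=e_l\sum_i\lambda_{il}k_i-\mu_lj_l,\qquad
\frac{dk_l}{dt}=\mu_lj_l-k_l\sum_i\lambda_{li}e_i,\qquad e_l=1-\frac{j_l+k_l}{\gamma_l}.
\end{equation}
With a single district, this is Model~3 of \cite{FF} for $K=1$.

\begin{thm}
There is a network of this kind, with $(\lambda_{il})$ irreducible, for which \eqref{eq:districts} has a positive equilibrium that is linearly unstable.
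\end{thm}
\begin{proof}
Take two districts $0$ and $1$, and two directed paths of $p$ further districts each. The first path leads from $0$ back to $0$, and the second from $1$ to $0$. In the districts of path $i$, the trip rates and the outgoing request rates are $2p/T_i$. Set $\mu_0=p$, $\mu_1=\gamma_1=1$ and $\lambda_{01}=81p$. The request rates from $0$ and from $1$ into their paths are $p$ and $1$.

Suppose first that $\gamma_l=\infty$, that is $e_l=1$, for $l\ne1$. There is an equilibrium with $j_1=k_1=40/81$ and $e_1=1/81$, in which each path carries the flow $40/81$. Path $i$ is a linear filter with transfer function $G_i=(1+sT_i/(2p))^{-2p}$.

Perturb the flow into district $1$ by $(s+1)^2e^{st}$. Omitting the factor $e^{st}$, its outflow changes by $1$, and $e_1$ changes by $-(s+2)$. Since the inflow is $81pk_0e_1$, the flow $pk_0$ into the first path must change by
\[
P(s)=(s+1)^2+40(s+2).
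\]
The balance in district $0$ shows that $s$, with $\Re s>0$, is an eigenvalue if
\[
(1+s/p)\bigl((1+s/p)P+(s+1)^2\bigr)=G_1P+G_2 .
\]
As $p\to\infty$, this equation tends to
\begin{equation}\label{eq:delay}
P+(s+1)^2=e^{-sT_1}P+e^{-sT_2}.
\end{equation}

For $s=\eta+i$ with $\eta\ge0$, put $T_2=2\pi-\arg(P+(s+1)^2)$ and $T_1=T_2+\arg P$. Both arguments lie in $(0,\pi/2)$, so $T_1$ and $T_2$ are positive and continuous in $\eta$. The three terms of \eqref{eq:delay} now have the same argument. At $\eta=0$ the right side has the larger modulus, because $|80+42i|+1>|80+44i|$. For large $\eta$ the left side has the larger modulus. So \eqref{eq:delay} holds for some $\eta>0$.

Fix the corresponding $T_1$ and $T_2$. By Hurwitz's theorem, for large $p$ there is an eigenvalue with positive real part. Finally, take $\gamma_l$ large but finite for $l\ne1$, and divide each $\lambda_{il}$, $l\ne1$, by the resulting equilibrium value of $e_l$. The equilibrium is unchanged and the Jacobian changes arbitrarily little, so the instability persists.
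\end{proof}

\appendix
\section{Queues with time-dependent rates}

\subsection{The $M(t)/D/K/K$ queue}\label{sec:A1}

Let $1\le S\le2$. We write $c_S[a](t)$ for the probability that the queue with arrival rate $a(\cdot)$, running since time $-\infty$, is not full at time $t$. The queue is empty at the end of any interval of length $2$ without arrivals. Going back to the last such interval, we get
\begin{equation}\label{eq:series}
c_S[a](0)=\sum_{p\ge0}\int_{\Delta_p}\phi_S(t_1,\dots,t_p)\prod_{j=1}^pa(t_j)\,\exp\Bigl(-\int_{t_p-2}^0a\Bigr)\,dt_1\cdots dt_p .
\end{equation}
Here $t_0=0$, and $\Delta_p$ is defined by $0<t_{j-1}-t_j<2$ for $1\le j\le p$. The function $\phi_S\in\{0,1\}$ depends only on which of the inequalities $t_i-t_j<S$, $0\le i<j\le p$, hold.

If $a$ is complex and within $\delta$ of a constant $L>0$, the $p$th term is at most $\varrho^p$, where
\[
\varrho=(L+\delta)\int_0^2e^{-(L-\delta)t}\,dt<1
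\]
for small $\delta$. So $c_S$ is holomorphic and bounded near each positive constant, uniformly in $S$.

Now let $a$ be constant. If $(0,t)$ contains an interval of length $S$ without arrivals, then $I(t)$ is determined by the arrivals in $(0,t)$. Hence
\begin{equation}\label{eq:decay}
|R(t)|\le(1-e^{-aS})^{\lfloor t/S\rfloor}.
\end{equation}
For each $t$, $R(t)$ is continuous in $(a,S)$, because almost surely no arrival is at distance exactly $S$ from another arrival, from $0$ or from $t$. By \eqref{eq:decay}, $R$ is also continuous in $(a,S)$ as an element of $L^1$.

\begin{lem}\label{lem:response}
For constant $a$ and $\Re s\ge0$, the derivative of $c_S[a(1+\varepsilon e^{s\,\cdot})](0)$ at $\varepsilon=0$ is $c\,(\Phi(s)-1)$.
\end{lem}
\begin{proof}
By the perturbation formula for Poisson processes \cite[Chapter~19]{LP}, the derivative is $a\widehat\kappa(s)$, where $\kappa(t)$ is the mean change in $I(t)$ caused by an extra arrival at time $0$.

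The stationary ages of the customers form a Poisson process of rate $a$ on $[0,S)$, conditioned to have at most $K$ points \cite{Sev}. The extra arrival matters only if $I(0)=1$. Given this event, the state has the stationary law of the queue with $K-1$ servers. While the extra customer is present, the others evolve as that stationary queue. So at time $S$ the state has the same law again. With $p(t)=\Eb(I(t)\mid I(0)=1)=c+R(t)/c$, we obtain
\[
\kappa(t)/c=\bigl(1-B_{K-1}(aS)\bigr)1_{\{t<S\}}+p(t-S)1_{\{t\ge S\}}-p(t).
\]
Taking Laplace transforms gives $a\widehat\kappa(s)=-c\,(1-e^{-sS})W(s)$.
\end{proof}

\begin{lem}\label{lem:nozero}
If $K\ge2$, then $\Re W(i\omega)>0$ for real $\omega\ne0$, and $\Phi$ has no zero in $\Re s\ge0$.
\end{lem}
\begin{proof}
Let $X$ be the point process of accepted arrivals. For $\omega\ne0$, put
\[
Z_1=\int_0^Te^{-i\omega t}(I(t)-c)\,dt,\qquad Z_2=\int_0^Te^{-i\omega t}\bigl(X(dt)-aI(t)\,dt\bigr).
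\]
The second integrator is a martingale with mean quadratic variation $ac\,dt$. By the Mecke formula \cite{LP}, its increment at time $t$ has covariance $a\kappa(t'-t)\,dt$ with $I(t')$ for $t'>t$. Hence, as $T\to\infty$,
\[
\frac{\Eb|Z_1|^2}T\to2\Re\widehat R(i\omega),\qquad \frac{\Eb|Z_2|^2}T=ac,\qquad \frac{\Eb Z_1\overline{Z_2}}T\to a\widehat\kappa(i\omega).
\]

We claim that the limiting covariance matrix is positive definite. Up to a constant, a nontrivial combination of $Z_1$ and $Z_2$ has the form
\[
Z=\int_0^Te^{-i\omega t}\bigl(z\,X(dt)+z'(1-I(t))\,dt\bigr),\qquad(z,z')\ne(0,0).
\]
Let $k=1$ if $z\ne0$, and $k=K$ otherwise. Cut time into blocks of length $4S$. Call a block good if it contains exactly $k$ arrivals, all in its second quarter. The queue is empty when that quarter starts, and is empty again before the block ends.

Condition on the set of good blocks and on the arrivals outside them. Then $Z$ is a constant plus independent contributions from the good blocks. If $z\ne0$, a contribution is $ze^{-i\omega t_1}$, since one customer does not fill the queue. If $z=0$, it is $z'\int_{\max t_j}^{\min t_j+S}e^{-i\omega t}dt$. Here the arrival times $t_j$ are independent and uniform in the quarter. In both cases the variance is positive and the same for all blocks. So $\operatorname{Var}Z$ grows at least linearly in $T$, which proves the claim.

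The determinant is therefore positive. Since $\Re\widehat R(i\omega)=(c/a)\Re W(i\omega)$, this says that $2\Re W>|1-e^{-i\omega S}|^2|W|^2$ at $i\omega$. In particular $\Re W(i\omega)>0$. Moreover the function
\[
\Re\frac{\Phi(s)}{W(s)}=\Re\Bigl(\frac1{W(s)}-1+e^{-sS}\Bigr)
\]
is positive on the imaginary axis, except at $s=0$, where it extends continuously by $0$.

For $\Re s>0$ we have $\Re W>0$, because $R$ is a covariance function and $B_{K-1}>B_K$. The function above is thus harmonic and at least $-2$ in the open half-plane. By the minimum principle it is positive there. So $\Phi(s)\ne0$ for $\Re s\ge0$, $s\ne0$.

Finally, $\Phi(0)$ is the derivative of $\log(ac)$ with respect to $\log a$. This is the ratio of the variance to the mean of the number of customers, and it is positive.
\end{proof}

\begin{lem}\label{lem:period}
Let $a$ be continuous, $1$-periodic and close to a positive constant, and let $L=\int_0^1a$.
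\begin{enumerate}
\item We have $c_1[a]=1-B_K(L)$. The quotient $(c_1[a]-c_{1+\tau}[a])/\tau$ is bounded on a complex neighborhood of the constant, uniformly in $\tau\in(0,1)$. As $\tau\to0$, it converges to a holomorphic limit $\psi[a]$. On finite-dimensional families of rates, the convergence is locally uniform, with all derivatives.
\item Let $a$ be real, and write $a(t)=\tilde a(\xi)$ with $\xi=L^{-1}\int_0^ta$. Then
\[
\psi[a](t)=\frac{1-B_K(L)}L\,(k*\tilde a)(\xi),
\]
where $k$ is a finite signed measure on $\mathbb R/\mathbb Z$ that depends only on $K$ and $L$. Its Fourier coefficients of index $l\ne0$ are $i\omega_lW_0(i\omega_l)$, and they are real-analytic in $L$.
\end{enumerate}
\end{lem}
\begin{proof}
The functions $\phi_{1+\tau}$ and $\phi_1$ in \eqref{eq:series} differ only on the slabs $1\le t_i-t_j<1+\tau$. In the $p$th term, these have total weight at most $C\tau p^2\varrho^p$. This gives the bound in (i), and allows us to take limits term by term.

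The hyperplanes $t_i-t_j=1$ are distinct, so two slabs overlap in volume $O(\tau^2)$. After division by $\tau$, each term thus converges to a sum of integrals over these hyperplanes. The integrand is the jump of $\phi_1$ times the density in \eqref{eq:series}. Vitali's theorem gives the stated mode of convergence.

For real $a$, pass to the clock $\xi$. The arrivals now have the constant rate $L$. A customer arriving at time $t$ has the service time
\[
\frac1L\int_t^{t+1+\tau}a=1+\frac\tau L\,\tilde a(\xi)+o(\tau),
\]
uniformly in $t$. For $\tau=0$ this is a stationary $M/D/K/K$ queue. So $c_1[a]=1-B_K(L)$, and the identity extends to complex $a$.

For $\tau>0$, repeat the slab computation in the new clock. The density no longer depends on $\tilde a$, and the slab of the pair $(i,j)$ has width $\tau\tilde a(\xi_j)/L+o(\tau)$. The limit is therefore the integral of $\tilde a$ against a finite signed measure. By translation invariance in $\xi$, it is a convolution.

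To identify the measure, differentiate at the constant $L$ in the direction $e^{i\omega_lt}$. The derivative of $c_1$ is zero. By Lemma~\ref{lem:response}, that of $c_{1+\tau}$ is $-(c/L)(1-e^{-i\omega_l\tau})W(i\omega_l)$. Dividing by $\tau$ and letting $\tau\to0$ gives the stated coefficients. They are analytic in $L$ because $\psi$ is holomorphic.
\end{proof}

\subsection{The cyclic network}\label{sec:A2}

Fix $K,U,\tau$ with $US<K$, and let $\lambda$ be large, so that \eqref{eq:limits} applies. For a pair $u=(u_1,u_2)$ of bounded continuous complex functions on $(-\infty,0]$, consider the linear equation
\begin{equation}\label{eq:open}
\frac{d\alpha}{dt}=\alpha\,Q\bigl(a_*(1+u_1(t)),\,b_*(1+u_2(t))\bigr).
\end{equation}

\begin{lem}\label{lem:cyclic}
There are $\delta,\gamma,C>0$, independent of $n$ and $\lambda$, such that the following holds.
\begin{enumerate}
\item For $\|u\|_\infty<\delta$, equation \eqref{eq:open} has a unique bounded solution $\alpha^u$ of total mass $1$. It is holomorphic in $u$, and $|\alpha^u(t)|\le C\pp$ coordinatewise. If $u=u'$ on $[-T,0]$, then $|\alpha^u(0)-\alpha^{u'}(0)|\le Ce^{-2\gamma T}\pp$.
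\item For $\Re s\ge-\gamma$, the operator $s-Q$ is invertible on vectors of zero sum, and the vector \eqref{eq:y} satisfies $|y|\le C|u|\pp$.
\item Let $n,\lambda\to\infty$, and let $u^n$ be real inputs of norm less than $\delta$ that converge locally uniformly to $u$. Then $c(\alpha^{u^n}(0))\to c_S[a_\infty(1+u_1)](0)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $X$ be the stationary chain with generator $Q$. Expanding the solution of \eqref{eq:open} over paths shows that the density $h=\alpha/\pp$ satisfies
\[
h(t,x)=\Eb\bigl(h(t-T_0,X_{t-T_0})\,Z\mid X_t=x\bigr)=:P^uh(t-T_0,\cdot)(x).
\]
The likelihood ratio $Z$ is the product of the factors $1+u_1$ over the services at $e$, of the factors $1+u_2$ over the services at $v$, and of
\[
\exp\Bigl(-\int_{t-T_0}^t\bigl(a_*u_11_{\{x_e>0\}}+b_*u_21_{\{x_v>0\}}\bigr)\Bigr).
\]
Given $X_t=x$, the path read backwards is the same network with the cycle reversed, started from $x$ \cite{Kelly}.

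In the reversed network, the server at $e$ stays silent for a time $T$ with probability at least $e^{-a_*T}$. While it is silent, all customers reach $e$ in a time of mean at most $K(S+1/b_*)$. This is a Doeblin condition, uniform in $n$ and $\lambda$. We can therefore fix $T_0$ such that $\|P^0h\|_\infty\le\|h\|_\infty/4$ whenever $h$ has mean zero under $\pp$.

Next, $|Z-1|\le e^{\delta Y}-1$. Here $Y$ is the number of services at $e$ and $v$, plus $a_*T_0$, plus $b_*$ times the busy time of $v$. In reversed time, the number of departures from $e$ is at most a Poisson variable $\mathcal N$ of mean $a_*T_0$. Each node is thus visited at most $K+\mathcal N$ times. So $b_*$ times the busy time of $v$ is at most a sum of $K+\mathcal N$ independent unit exponentials. It follows that $Y$ has an exponential moment, uniformly in $n$, $\lambda$ and $x$. For small $\delta$ we get $\|P^u-P^0\|_\infty\le1/4$, and the same bound holds on shorter intervals.

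The operator $P^u$ preserves the mean under $\pp$. It thus contracts functions of mean zero by a factor $1/2$, and $\|P^u1-1\|_\infty\le1/4$. Hence the solutions started from $\pp$ at times $-kT_0$ converge geometrically, uniformly in $u$. This proves (i), with $2\gamma=(\log2)/T_0$, and also the invertibility in (ii).

The derivative of $u\mapsto\alpha^u(0,x)$ at $u=0$ is integration against a kernel, whose Laplace transform gives $y(x)$. Apply Cauchy's inequality and (i) to inputs that vanish on $[-T,0]$. The kernel then has total variation at most $Ce^{-2\gamma T}\pp(x)$ beyond time $T$. This proves (ii).

For (iii), both systems forget their past uniformly, so we may start them at a fixed time $-T$ with all spaces free. Couple the Poisson clock of $e$ with the arrivals of the loss queue, so that they coincide on $[-T,0]$ with probability tending to $1$. The time a space spends away from $e$ consists of phases with total mean $S$ and variance $O(1/n)$, and of a stay at $v$ of mean $O(1/\lambda)$. It tends to $S$ in probability. Almost surely, no arrival is at distance exactly $S$ from another one or from $0$. So, with probability tending to $1$, the two systems accept the same arrivals and have the same number of free spaces at time $0$.
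\end{proof}

\end{document}
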